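# Finding a Sparse Vector in an Arbitrary Subspace: Recovery by Determinant Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover a sparse vector $x\in\mathbb R^p$ from a basis of an $n$-dimensional subspace containing it. This task underlies complete dictionary learning and is NP-hard in the worst case. At linear sparsity, known efficient methods need the rest of the subspace to be random or to have well-behaved moments. We give a polynomial-time algorithm that needs randomness *only in the support of $x$*. The nonzero values of $x$ and the other $n-1$ dimensions are arbitrary, and a constant fraction of the entries may be nonzero. Provided every nonzero vector of the subspace has $\mathrm{poly}(n)\log p$ nonzeros, the algorithm returns at most $n$ vectors, and with high probability one of them is exactly a multiple of $x$.

The algorithm is built around one convex program, which optimizes jointly over a preconditioner and a quartic form. We show that every near-minimizer isolates the planted vector, however loose the relaxation is on the rest of the subspace. As a consequence, every invertible dictionary can be recovered from independent samples whenever each coefficient, conditionally on the others, is nonzero with at most a small constant probability. No independence between coordinates, sign symmetry, moment bound or conditioning assumption is needed.

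## I. Introduction

Much of the theory of dictionary learning rests on one observation of Spielman, Wang and Wright [3]. If $Y=A_0X_0$ with $A_0$ invertible, then $Y$ and $X_0$ have the same row space, so one can look for the rows of $X_0$ among the sparse vectors of a known subspace. Sun, Qu and Wright [1], [2] carried out this plan at linear sparsity. For i.i.d. Bernoulli–Gaussian $X_0$, they showed that a smoothed $\ell^1$ objective has no spurious local minimizers on the sphere. They then recovered the rows by a trust-region method, rounding and deflation.

Although that pipeline finds one row at a time, each stage of its analysis uses the randomness of *all the other rows*. The same paper reports success on image patches, whose coefficients need not follow the model. What property of a sparse vector, by itself, makes it easy to find? Sparsity is not enough, since the worst-case problem is NP-hard [4].

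We show that it is enough for the positions of its zeros to be unpredictable. Fix any subspace $\mathcal B\subset\mathbb R^p$ of dimension $n-1\ge1$ and any $z\in\mathbb R^p$. Then draw $\Omega_j\sim_{i.i.d.}\mathrm{Ber}(\theta)$ and set
$$x_j=\Omega_jz_j,\qquad \mathcal V=\mathcal B+\mathrm{span}(x). \tag{I.1}$$
The input is a matrix $Y$ whose rows form an arbitrary basis of $\mathcal V$. For $\theta$ below an absolute constant, we recover $x$ in polynomial time (Theorem III.1), unless $\mathcal V$ contains a vector with very few nonzeros. Some such proviso is necessary: if $\mathcal B$ contains a coordinate vector, the corresponding entry of $x$ is undetermined.

The difficulty is that $\mathcal B$ may contain exponentially many vectors sparser than $x$, or encode a hard instance. One therefore cannot argue that competing solutions are absent. To gain some intuition, consider choosing a whole basis at once:
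$$\text{minimize}_{W}\quad \sum_{i=1}^n\|e_i^*WY\|_{4/3}-\log|\det W|. \tag{I.2}$$
Because the determinant is multiplicative, the optimal value should be about the value for $\mathcal B$ plus the cost of one row for $x$. We construct a convex relaxation of (I.2) that retains this additivity. Its value on $\mathcal B$ is unknown, but it appears in both our upper and lower bounds and cancels. What remains forces the solution to devote one direction to $x$.

Section II develops this argument. Section III turns it into exact recovery and derives the consequence for dictionary learning.

### A. Prior Arts and Connections

When $\mathcal B$ is uniformly random, linear programming finds a planted vector of density about $n^{-1/2}$ [5]. Constant density was reached by sum-of-squares [6], alternating directions [7] and spectral methods [8], [9]. The spectral methods need about $n^2$ samples, which matches low-degree lower bounds [9]. These guarantees rely on $\mathcal B$ being far from sparse. For worst-case data in general position, Hardt and Moitra [10] handle density below $1/n$.

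In dictionary learning, tensor methods [11]–[13] allow dependent coefficients, but they constrain the moments and require the non-square moments to vanish. The semirandom model of [14] perturbs the supports while keeping the values random. The results in [15], [16] also assume random values. To our knowledge, no earlier algorithm handles (I.1) at constant density.

Several of our ingredients have precedents.

- Objectives like (I.2) appear in Infomax [17] and in the identifiability theory of Hu and Huang [18].
- Our cone of quartic forms is that of the sum-of-squares relaxation of the $2\to4$ norm [19]. Its semidefinite description uses an observation of Helton and Nie [20].
- Lemma II.3 is an instance of Lewis's determinant argument [21].
- Analyzing a relaxation only near the planted object is in the spirit of work on semirandom graphs [22].
- Gaussian contraction under a spectral constraint comes from [12], [13], and leverage capping from [23].
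- Radial rescaling was used against randomly located errors in [24]. Our refinement step adapts the spectrally constrained regression of [25]. Both works are told which variable is corrupted, whereas here that is the main unknown.

The contribution is the convex program (II.1), its one-row analysis, and the resulting recovery theorems.

### B. Notations

We write $(\cdot)^*$ for transposition, $\|\cdot\|$ for the Euclidean or operator norm, and $y_j$ for the $j$-th column of $Y$. Let $S=\mathrm{supp}(x)$, let $v_S$ be the restriction of $v$ to $S$, and put $m=n-1$. The least number of nonzeros in a nonzero vector of $\mathcal V$ is $d(\mathcal V)$.

Throughout, $\eta$ is a sufficiently small absolute constant and $\theta_0=\eta^8$. Constants $C$, and those in $O(\cdot)$, do not depend on $\eta$. The constant $C_\star$ is sufficiently large given $\eta$. Running times refer to rational inputs $Y$ of total bit length $L$.

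## II. Locating One Sparse Vector via Convex Relaxation

### A. Some Basic Facts about Quartic Forms

Let $\mathcal P_n$ be the cone of symmetric 4-tensors $\Phi$ on $\mathbb R^n$ whose $n^2\times n^2$ flattening is positive semidefinite. We view $\Phi$ as a multilinear form and abbreviate $\Phi(u)=\Phi(u,u,u,u)$. Define
$$\Phi[G]_{ab}=\sum_{c,d}\Phi_{abcd}G_{cd},\qquad \Pi(\Phi)=\Phi[I],\qquad \operatorname{tr}\Phi=\operatorname{tr}\Pi(\Phi),$$
$$\ell_\Phi(y)=\sup_u\left\{\langle u,y\rangle-\tfrac14\Phi(u)\right\}.$$
If $\Phi=\sum_ia_i^{\otimes4}$ for an orthonormal basis $(a_i)$, then $\ell_\Phi(y)=\frac34\sum_i|\langle a_i,y\rangle|^{4/3}$. Thus $\Phi$ stands for a relaxed choice of basis. As a supremum of linear functions, $\ell_\Phi(y)$ is jointly sublinear in $(\Phi,y)$.

**Lemma II.1.** *Let $\Phi\in\mathcal P_n$ with $\Pi(\Phi)\preceq\kappa I$.*

1. *The function $\Phi(u)$ is convex and at most $\kappa\|u\|^4$. Hence $\ell_\Phi(y)\ge\frac34\kappa^{-1/3}\|y\|^{4/3}$.*
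2. *$\|\Phi(v,\cdot,\cdot,\cdot)\|_F\le\kappa\|v\|$ for every $v$.*
3. *If $\Pi(\Phi)=I$, then $\nabla\Phi$ is a bijection of $\mathbb R^n$.*
4. *$\ell_\Phi(y)\le t$ if and only if $t-\langle u,y\rangle+\Phi(u)/4$ is a sum of squares in $u$.*

The lemmas of this section are proved in Section V.

### B. The Convex Program

For $Y\in\mathbb R^{n\times p}$ of rank $n$, consider
$$\text{minimize}_{W\succ0,\ \Phi\in\mathcal P_n}\quad F(W,\Phi)\doteq\sum_{j=1}^p\ell_\Phi(Wy_j)+\tfrac14\operatorname{tr}\Phi-\log|\det W|. \tag{II.1}$$
This program is convex. By Lemma II.1(4), it is a determinant maximization problem with semidefinite constraints of polynomial size.

For invertible $T$, the substitution
$$(W,\Phi(u))\mapsto(TW,\Phi(T^*u)) \tag{II.2}$$
preserves each term $\ell_\Phi(Wy_j)$. For orthogonal $T$ it preserves $F$. By polar decomposition, (II.1) therefore computes the minimum over *all* invertible $W$. We call $(W,\Phi)$ *$\varepsilon$-optimal* if its value is within $\varepsilon$ of that minimum.

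It is convenient to put
$$\nu(Z)=\min_{\Phi\in\mathcal P_n}\Big\{\sum_j\ell_\Phi(z_j)+\tfrac14\operatorname{tr}\Phi\Big\}.$$
The function $\nu$ is even and sublinear. Lemma II.1(1) with $\kappa=\operatorname{tr}\Phi$ gives $\nu(Z)\ge(\sum_j\|z_j\|^{4/3})^{3/4}$. For a unit vector $e$, the choice $\Phi=\|v\|_{4/3}\,e^{\otimes4}$ gives
$$\nu(ev^*)\le\|v\|_{4/3}. \tag{II.3}$$
So $\nu$ is a norm. Moreover, $F$ is lower semicontinuous with compact sublevel sets, and its minimum is attained.

**Lemma II.2 (Near-minimizers).** *If $(W,\Phi)$ is $\varepsilon$-optimal and $\varepsilon\ge0$ is small enough, then*
$$\|\Pi(\Phi)-I\|\le C\sqrt\varepsilon,\qquad \sum_j\|Wy_j\|^{4/3}\le Cn,\qquad \|a\|\le2\|a^*WY\|_{4/3}\quad\forall a.$$

The next lemma is all we need to know about $\mathcal B$.

**Lemma II.3 (Dual pair).** *Every $m$-dimensional subspace of $\mathbb R^p$ has a basis matrix $B\in\mathbb R^{m\times p}$ and a matrix $U\in\mathbb R^{m\times p}$ such that*
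$$UB^*=I,\qquad \nu(B)=m,\qquad \sum_j\Psi(u_j)\le\operatorname{tr}\Psi\quad\forall\Psi\in\mathcal P_m. \tag{II.4}$$
*They also satisfy $\|v^*U\|_4\le\|v\|$ for all $v$, $\sum_j\|u_j\|^4\le m^2$, and $\sum_j\|b_j\|^{4/3}\le m$. Finally, there is $\Phi_0\in\mathcal P_m$ with $\Pi(\Phi_0)=I$ and $\nabla\Phi_0(u_j)=4b_j$ for every $j$.*

### C. Main Geometric Result

Let $(B,U)$ be a dual pair for $\mathcal B$, and let $x\notin\mathcal B$ have $\|x\|_{4/3}=1+O(\eta^2)$. We call $g\in\mathbb R^p$ a *certificate* for $x$ if
$$\begin{gathered}\langle g,x\rangle\ge1-O(\eta^2),\qquad \|g\|_4^4\le1+O(\eta^2),\qquad \Big\|\sum_jg_j^2u_ju_j^*\Big\|=O(\eta^4),\\ \Big\|\sum_jg_ju_j^{\otimes3}\Big\|_F+n^{3/4}\|Bg\|=O(\eta^2).\end{gathered} \tag{II.5}$$
Roughly, we will take $g_j=(\Omega_j-\theta)z_j^{1/3}$. Sparsity gives the third condition, and centering gives the fourth.

**Theorem II.4 (The relaxation isolates the planted vector).** *Suppose $x$ has a certificate and the rows of $Y$ are a basis of $\mathcal B+\mathrm{span}(x)$. Let $(W,\Phi)$ be $\eta^4$-optimal. Write*
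$$WY=w\,e\,x^*+(\text{a matrix with rows in }\mathcal B),\qquad w>0,\quad \|e\|=1.$$
*Then $w=1+O(\eta)$ and $\Phi(e)\ge1-O(\eta^2)$.*

*Proof.* Changing the basis $Y$, with the compensating change of $W$, adds a constant to $F$. So take $y_j=(x_j,b_j)$. Evaluating at the identity and using (II.3) and (II.4),
$$F(W,\Phi)\le\nu(Y)+\eta^4\le m+1+O(\eta^2). \tag{II.6}$$

After an orthogonal substitution (II.2), we may assume
$$e=e_1,\qquad W=\begin{bmatrix}w&k^*\\0&W_\perp\end{bmatrix},\qquad W_\perp\succ0.$$
Insert the test vector $t_j=(g_j,u_j)$ into the definition of $\ell_\Phi(Wy_j)$. Since $UB^*=I$,
$$F(W,\Phi)\ge w\langle g,x\rangle-\log w+\langle k,Bg\rangle+\big(\operatorname{tr}W_\perp-\log\det W_\perp\big)+\tfrac14\Big(\operatorname{tr}\Phi-\sum_j\Phi(t_j)\Big). \tag{II.7}$$
The first parenthesis is at least $m$.

Next, $\|k\|^2=\langle k^*B,k^*U\rangle\le\|k^*B\|_{4/3}\|k\|$. Also $k^*B=e_1^*WY-wx^*$, so Lemma II.2 gives $\|k\|\le Cn^{3/4}+2w$. Hence $|\langle k,Bg\rangle|\le O(\eta^2)(1+w)$.

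For the last term, put $Q=\Phi[ee^*]\succeq0$, $\varphi=\Phi(e)=e^*Qe$, and $\pi=\operatorname{tr}Q=e^*\Pi(\Phi)e$. Then $\varphi\le\pi=1+O(\eta^2)$. Let $\Phi_\perp\in\mathcal P_m$ be the restriction of $\Phi$ to $e^\perp$, so that
$$\operatorname{tr}\Phi=\operatorname{tr}\Phi_\perp+2\pi-\varphi.$$
Expand $\sum_j\Phi(g_je+u_j)$ in powers of $g_j$:

- The constant term is at most $\operatorname{tr}\Phi_\perp$, by (II.4).
- The linear term is $4\langle\Phi(e,\cdot,\cdot,\cdot),\sum_jg_ju_j^{\otimes3}\rangle=O(\eta^2)$, by Lemma II.1(2).
- The quadratic term is $6\sum_jg_j^2u_j^*Qu_j=O(\eta^4)$, since $\operatorname{tr}Q\le2$.
- The cubic term is $O(\eta^2)$. This follows from $\Phi(e,e,e,u)^2\le\varphi\,u^*Qu$ and Cauchy–Schwarz over $j$.
- The quartic term is at most $\varphi+O(\eta^2)$.

Thus the last term of (II.7) is at least $(\pi-\varphi)/2-O(\eta^2)$. Comparing with (II.6), and writing $w'=(1-C\eta^2)w$, we obtain
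$$(w'-\log w'-1)+\tfrac12(\pi-\varphi)\le O(\eta^2).$$
Both summands are nonnegative, and both claims follow. ∎

The direction $e$ can now be extracted, whatever other maximizers $\Phi$ has on the sphere.

**Lemma II.5 (Gaussian contraction).** *Suppose $\|\Pi(\Phi)-I\|=O(\eta^2)$ and $\Phi(e)\ge1-O(\eta^2)$ for a unit vector $e$. Let $G$ have i.i.d. standard Gaussian entries. With probability at least $n^{-9}/C$, the top unit eigenvector of $\Phi[G]$ is within $O(\eta)$ of $\pm e$.*

## III. Complete Algorithm Pipeline and Main Results

The pipeline has a parameter $\tau$ and two versions, *scaled* and *unscaled*.

> **1. Capping the leverage.** Start with all $\lambda_j=1$ and maintain $M=\sum_j\lambda_jy_jy_j^*$. While some $j$ has $\lambda_jy_j^*M^{-1}y_j>1/\tau$, halve $\lambda_j$. Abort if the columns with $\lambda_j=1$ cease to span $\mathbb R^n$. Define $\|v\|_\lambda^2=\sum_j\lambda_jv_j^2$. Let $c(y)=(1+\tau y^*M^{-1}y)^{-1/2}$ in the scaled version, and $c(y)=1$ in the unscaled version. Let $\widetilde Y$ have columns $c(y_j)y_j$.
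>
> **2. Solving the relaxation.** Compute an $\eta^4$-optimal pair $(W,\Phi)$ for (II.1) with data $\widetilde Y$.
>
> **3. Producing candidates.** Repeat the following $Cn^9\log p$ times.
>
> (a) Draw $G$, and let $\widehat e$ be the top unit eigenvector of $\Phi[G]$.
>
> (b) Minimize $\|a^*WY\|_\lambda$ subject to $\langle a,\widehat e\rangle=1$ and $\|a^*W\widetilde Y\|_{4/3}\le2$. Set $v_0^*=a^*WY$ and $\mathcal H=\{h\in\mathcal V:\langle h,v_0\rangle_\lambda=0\}$.
>
> (c) Starting from $v=v_0$, alternate two updates $\mathrm{poly}(L)$ times. First choose $\omega\in[0,1]^p$ to minimize $\|v\|_{\omega\lambda}^2=\sum_j\omega_j\lambda_jv_j^2$, subject to $\|h\|_{\omega\lambda}^2\ge0.98\|h\|_\lambda^2$ for all $h\in\mathcal H$. Then replace $v$ by the minimizer of $\|\cdot\|_{\omega\lambda}$ over $v_0+\mathcal H$.
>
> (d) Mark the entries of $v$ of magnitude below $2^{-\mathrm{poly}(L)}\|v\|_\infty$. If the vectors of $\mathcal V$ vanishing on these entries form a line, record a generator. Discard trials in which any step fails.
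>
> **4. Selecting the output.** Scan the candidates in order of increasing support size. Keep each one that is linearly independent of those already kept.

### A. Recovering a Planted Vector

**Theorem III.1 (Main theorem: arbitrary subspace and values).** *Consider model (I.1) with $\theta\le\theta_0$, and run the scaled pipeline with $\tau=C_\star n^{13}\log p$. It takes time polynomial in $L$ and returns at most $n$ vectors. With probability at least $1-p^{-10}$, the following holds: if $x\ne0$ and $d(\mathcal V)>2n\tau$, then one of the returned vectors is a nonzero multiple of $x$.*

Far fewer nonzeros suffice when $z$ is not dominated by a few entries. The subspace $\mathcal B$ remains arbitrary.

**Theorem III.2 (Main theorem: spread values).** *The same conclusion holds for the unscaled pipeline with $\tau=C_\star n^2\log p$, provided*
$$\theta\|z\|_{4/3}^{4/3}\ge n\tau\,\|z\|_\infty^{4/3}. \tag{III.1}$$

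For example, if the entries of $z$ have comparable magnitudes, (III.1) asks for about $n^3\log p$ planted nonzeros.

The proof uses four lemmas, which are established in Section VI. Fix a basis of $\mathcal B$, independent of $\Omega$, with columns $b_j^\circ$. Put $D=6n^2\log p$.

**Lemma III.3 (Counting).** *With probability at least $1-p^{-16}$, every set of the form $R=\{j:(b_j^\circ)^*Hb_j^\circ>t\}$ obeys*
$$|R\cap S|\le4\theta|R\setminus S|+2D. \tag{III.2}$$
*On this event, $\|x+b\|_0\ge\|x\|_0-2D$ for all $b\in\mathcal B$. If also $d(\mathcal V)>2n\tau$, then $\|x+b\|_0>\|x\|_0$ for all nonzero $b\in\mathcal B$.*

In particular, the condition on $d(\mathcal V)$ holds with high probability when $d(\mathcal B)>2n\tau$ and $\theta\|z\|_0\ge8n\tau$. In the next three lemmas, the conclusions are asserted on the event that (III.2) holds, $x\ne0$ and $d(\mathcal V)>2n\tau$. On this event $x\notin\mathcal B$.

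**Lemma III.4 (Weights).** *Step 1 ends in polynomial time without aborting, and*
$$\|b_S\|_\lambda^2\le40\theta_0\|b\|_\lambda^2\qquad\forall b\in\mathcal B.$$

**Lemma III.5 (Certificate).** *Multiply coordinate $j$ of every vector in $\mathcal V$ by $c(y_j)$. Under the hypotheses of either theorem, outside an event of probability $p^{-12}$, a suitable multiple of the rescaled $x$ has a certificate relative to the rescaled $\mathcal B$.*

**Lemma III.6 (Exact rounding).** *Normalize $x$ as in Lemma III.5, and let $e$ be the direction in Theorem II.4. If $\widehat e$ is within $O(\eta)$ of $\pm e$, then Steps 3(b)–(d) record a multiple of $x$.*

*Proof of Theorems III.1 and III.2.* By Lemma III.5, Theorem II.4 applies in Step 2. By Lemmas II.2 and II.5, with probability at least $1-p^{-12}$ some trial has $\widehat e$ close to $\pm e$. Lemma III.6 then puts a multiple of $x$ among the candidates. By Lemma III.3, every candidate scanned before the first such multiple lies in $\mathcal B$. Step 4 therefore keeps it.

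For the running time, first make the rows of $\widetilde Y$ orthonormal, applying the same row operations to $Y$. Lemma II.2 then confines near-minimizers to $\operatorname{tr}\Phi\le2n$ and $p^{-C}I\preceq W\preceq p^CI$. This program and those of Step 3 can be solved to accuracy $2^{-\mathrm{poly}(L)}$ by the ellipsoid method [26]. Our estimates have enough slack for such errors. ∎

### B. Recovering Complete Dictionaries

Since Theorem III.1 uses no randomness in the other rows, we may condition on them.

**Theorem III.7 (Main theorem: complete dictionaries).** *Let $A_0$ be invertible and let $X_0\in\mathbb R^{n\times p}$ have independent columns. Suppose that, for all $i$ and $j$,*
$$\mathbb P\big[(X_0)_{ij}\ne0\ \big|\ \text{the other entries of column }j\big]\le\theta_0\quad\text{almost surely}. \tag{III.3}$$
*With probability at least $1-2np^{-10}$, the following holds: if every row of $X_0$ has at least $3C_\star n^{14}\log p$ nonzeros, then the scaled pipeline recovers $A_0$ and $X_0$ from $Y=A_0X_0$, up to scaling and permutation.*

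*Proof.* Fix $i$ and condition on the other rows. The entries of row $i$ are now independent, and the $j$-th is nonzero with some probability $\theta_j\le\theta_0$. Let $z_j$ be zero with probability $1-\theta_j/\theta_0$, and otherwise let it follow the law of that entry given that it is nonzero. Row $i$ is then distributed as $(\Omega_jz_j)_j$, with $\Omega_j\sim\mathrm{Ber}(\theta_0)$ independent of $z$. Conditioning on $z$ gives (I.1).

Apply Lemma III.3 to every row. Each nontrivial combination of rows has at least $3n\tau-2D>2n\tau$ nonzeros. So the rows are independent and $d(\mathcal V)>2n\tau$. By Theorem III.1 and a union bound, the output contains a multiple of every row. It has at most $n$ elements, so it contains nothing else. Finally, solve a linear system for $A_0$. ∎

Condition (III.3) allows dependent supports, values that depend on the support, nonnegative values and arbitrary tails.

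## IV. Discussion

The nonconvex analysis of [1], [2] derives tractability from a probabilistic model of the entire coefficient matrix. Theorem III.1 shows that tractability is a property of each sparse row separately, and survives arbitrary interference from the others.

The result has several limitations.

- The constant $\theta_0$ is far smaller than the $1/3$ available for Gaussian coefficients in [1].
- The running-time exponents are large and have not been optimized. We report no experiments.
- The data must be noiseless.
- Condition (III.3) excludes columns with a prescribed exact number of nonzeros.

The exponent $14$ comes from a crude dimension count. A more substantial question is whether the $n^3$ of Theorem III.2 can be lowered to the $n^2$ known for random subspaces [8], [9]. In the analysis of the relaxation, the obstacle is the third-order tensor in (II.5).

## V. Proofs of Technical Results for Section II

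### A. Proof of Lemma II.1

Let $\|\cdot\|_\Phi$ be the seminorm defined by the flattening. Then $\Phi(u,u,v,v)=\|u\otimes v\|_\Phi^2\ge0$, and direct expansion gives
$$\Phi(u+d)-\Phi(u)-\langle\nabla\Phi(u),d\rangle=6\big\|u\otimes d+\tfrac13d\otimes d\big\|_\Phi^2+\tfrac13\|d\otimes d\|_\Phi^2. \tag{V.1}$$

(1) Identity (V.1) gives convexity. Completing a unit vector $u$ to an orthonormal basis shows that $\Phi(u)\le u^*\Pi(\Phi)u\le\kappa$. Taking conjugates bounds $\ell_\Phi$.

(2) The flattening annihilates antisymmetric matrices. For a symmetric matrix with spectral decomposition $G=\sum_i\gamma_iv_iv_i^*$,
$$\|G\|_\Phi^2=\sum_{i,k}\gamma_i\gamma_k\Phi(v_i,v_i,v_k,v_k)\le\sum_i\gamma_i^2\,v_i^*\Pi(\Phi)v_i\le\kappa\|G\|_F^2.$$
So the flattening has norm at most $\kappa$. Hence $\|\Phi(v,\cdot,\cdot,\cdot)\|_F^2\le\kappa\sum_k\|v\otimes e_k\|_\Phi^2\le\kappa^2\|v\|^2$.

(3) Suppose $\Phi(d)=0$. Then the flattening annihilates $d\otimes d$, so $\sum_k\|d\otimes e_k\|_\Phi^2=d^*\Pi(\Phi)d=0$. Consequently $\Phi(d,\cdot,\cdot,\cdot)=0$. If $\Pi(\Phi)=I$, this forces $d=0$. Then $\Phi$ grows quartically, and it is strictly convex by (V.1). Its gradient is therefore bijective.

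(4) By the argument in (3), the zeros of $\Phi$ form a subspace along which $\Phi$ is invariant. Thus the supremum defining $\ell_\Phi(y)$ is attained whenever it is finite. Expanding around a maximizer by (V.1) gives the sum of squares. The converse is immediate. ∎

### B. Proof of Lemma II.2

Fix a unit vector $v$ and let $\pi=v^*\Pi(\Phi)v$. Apply (II.2) with $T=I+tvv^*$ and $|t|\le1/2$. The trace changes by $4t\pi+O(t^2)\pi$, so
$$(t+Ct^2)\pi-\log(1+t)\ge-\varepsilon.$$
Taking $t=\pm\sqrt\varepsilon$, or $t\to0^\pm$ if $\varepsilon=0$, proves the first claim.

The function $\ell_\Phi$ is homogeneous of degree $4/3$. Replacing $W$ by $W/2$ therefore shows that
$$(1-2^{-4/3})\sum_j\ell_\Phi(Wy_j)\le n\log2+\varepsilon.$$
Lemma II.1(1) gives the second claim.

Finally, replacing $W$ by $(I+vv^*)W$ doubles the determinant. By (II.3), it increases $\nu(WY)$ by at most $\|v^*WY\|_{4/3}$. Hence $\|v^*WY\|_{4/3}\ge\log2-\varepsilon\ge1/2$. ∎

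### C. Proof of Lemma II.3

Solve (II.1) exactly for any basis $B^\circ$ of the subspace. Let $(W_0,\Phi_0)$ be a minimizer, and put $B=W_0B^\circ$. Then
$$\nu(TB)\ge\nu(B)+\log|\det T|\qquad\forall T,$$
with equality at $T=I$. So $I$ is a subgradient of the convex function $T\mapsto\nu(TB)$ at $T=I$. By the chain rule, some $U\in\partial\nu(B)$ has $UB^*=I$. Since $\nu$ is a norm, $\nu(B)=\langle U,B\rangle=m$, and $\langle U,Z\rangle\le\nu(Z)$ for all $Z$.

Given $\Psi\in\mathcal P_m$, take $z_j=\nabla\Psi(u_j)/4$. Then $\langle u_j,z_j\rangle=\Psi(u_j)$, and convexity gives $\ell_\Psi(z_j)=\frac34\Psi(u_j)$. The inequality $\langle U,Z\rangle\le\nu(Z)$ now yields (II.4).

Choosing $\Psi=v^{\otimes4}$ gives $\|v^*U\|_4\le\|v\|$. Minkowski's inequality then gives $\sum_j\|u_j\|^4\le m^2$. By Lemma II.2, $\Pi(\Phi_0)=I$. So $\sum_j\ell_{\Phi_0}(b_j)=3m/4$, and Lemma II.1(1) gives $\sum_j\|b_j\|^{4/3}\le m$.

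Lastly,
$$m=\sum_j\langle u_j,b_j\rangle\le\sum_j\Big(\ell_{\Phi_0}(b_j)+\tfrac14\Phi_0(u_j)\Big)\le m.$$
Equality holds term by term, which means $\nabla\Phi_0(u_j)=4b_j$. ∎

### D. Proof of Lemma II.5

Let $\kappa=\|\Pi(\Phi)\|$ and $Q=\Phi[ee^*]$. We have $Q\succeq0$, $\operatorname{tr}Q\le\kappa$ and $e^*Qe\ge1-O(\eta^2)$. Hence $\|Q-ee^*\|=O(\eta)$.

Write $\Phi[G]=\xi Q+H$, where $\xi=e^*Ge$ is a standard Gaussian independent of $H$. By Lemma II.1(2),
$$\mathbb EH^2=\mathbb E\,\Phi[G]^2-Q^2\preceq\kappa^2I-Q^2.$$
In particular, $\mathbb E\|He\|^2=O(\eta^2)$. Markov's inequality and Lemma A.1 show that, with probability at least $1/2$,
$$\|He\|=O(\eta),\qquad \|H\|\le2\sqrt{\log 8n}.$$

Independently, $\xi\ge4\sqrt{\log8n}$ with probability at least $n^{-9}/C$. On both events, $\Phi[G]/\xi$ is within $O(\eta)$ of a matrix that fixes $e$ and has norm at most $1/2$ on $e^\perp$. Eigenvector perturbation completes the proof. ∎

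## VI. Proofs of Technical Results for Section III

Step 1 does not depend on the basis of $\mathcal V$. We therefore analyze it in the coordinates $y_j=(x_j,b_j^\circ)$.

### A. Proof of Lemma III.3

The sets $R$ are positivity sets of a linear space of functions of dimension at most $n^2$. There are at most $(p+1)^{n^2}$ of them, by Lemma A.3. For each one,
$$\mathbb P\big[|R\cap S|\ge2\theta|R|+D\big]\le\exp\big((\exp(1)-1)\theta|R|-2\theta|R|-D\big)\le\exp(-D).$$
A union bound and rearrangement give (III.2).

Now take $R=\mathrm{supp}(b)$, which has the required form. Then
$$\|x+b\|_0\ge|S|-|R\cap S|+|R\setminus S|\ge|S|-2D.$$
If $|R|>2n\tau\ge10D$, then (III.2) forces $|R\cap S|<|R\setminus S|$. This gives the strict inequality. ∎

### B. Proof of Lemma III.4

Call $\lambda_jy_j^*M^{-1}y_j$ the leverage of column $j$. Just after $\lambda_j$ is halved, this leverage is at least $1/(2\tau)$. Reducing other weights only increases it. Since leverages sum to $n$, at most $2n\tau$ columns are ever modified.

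Because $d(\mathcal V)>2n\tau$, the remaining columns span $\mathbb R^n$. So in the input coordinates $\det M\ge2^{-\mathrm{poly}(L)}$ throughout. Each halving multiplies $\det M$ by at most $1-1/(2\tau)$, which bounds the running time.

At termination, put $\|y\|_\circ^2=\tau y^*M^{-1}y$ and $\chi(y)=(1+\|y\|_\circ^2)^{-1}$. The two leverage bounds imply
$$\chi(y_j)/2\le\lambda_j\le2\chi(y_j). \tag{VI.1}$$
Let $P$ set the first coordinate to zero, and let $K\ge1$ be its operator norm for $\|\cdot\|_\circ$. Equivalently, $K^2$ is the least number with $PMP^*\preceq K^2M$. For all $y$,
$$\chi(y)\le K^2\chi(Py). \tag{VI.2}$$

Fix $a\in\mathbb R^n$ and let $f_j=\chi(Py_j)\langle a,Py_j\rangle^2$. Then $0\le f_j\le a^*Ma/\tau$, and the superlevel sets of $f$ are covered by Lemma III.3. Integrate (III.2) over the levels. Using (VI.1), (VI.2) and $Py_j=y_j$ for $j\notin S$, we get
$$\sum_{j\in S}\lambda_j\langle a,Py_j\rangle^2\le2K^2\Big(4\theta\sum_{j\notin S}f_j+\frac{2D}{\tau}a^*Ma\Big)\le20\theta_0K^2\,a^*Ma, \tag{VI.3}$$
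since $\tau\ge D/\theta_0$.

Adding the terms outside $S$ gives $PMP^*\preceq(1+20\theta_0K^2)M$. Thus $K^2\le1+20\theta_0K^2$, and
$$K^2\le2. \tag{VI.4}$$
Applying (VI.3) with $a_1=0$ proves the lemma. ∎

### C. Proof of Lemma III.5

**1. Setting up.** Define
$$c_j^1=c\big((z_j,b_j^\circ)\big),\qquad c_j^0=c\big((0,b_j^\circ)\big),\qquad \rho_j=c_j^1/c_j^0.$$
By (VI.2) and (VI.4), $\rho_j\le\sqrt2$. Let $s_j=(\sigma c_j^1z_j)^{1/3}$, using the real cube root. Choose $\sigma>0$ so that $\sum_{j\in S}s_j^4=1$ in the scaled version, and $\theta\sum_js_j^4=1$ in the unscaled version. We will certify the vector with entries $\widetilde x_j=\Omega_js_j^3$.

Apply Lemma II.3 to the rescaled $\mathcal B$. Its basis has columns $b_j=c(y_j)W_0b_j^\circ$ for some $W_0$. Put $\bar b_j=c_j^1W_0b_j^\circ$, and let $\bar u_j$ be the unique solution of $\nabla\Phi_0(\bar u_j)=4\bar b_j$. By homogeneity,
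$$(\bar b_j,\bar u_j)=\begin{cases}(b_j,u_j),&j\in S,\\(\rho_jb_j,\ \rho_j^{1/3}u_j),&j\notin S.\end{cases} \tag{VI.5}$$

Define the set of good indices
$$\mathcal G=\big\{j:\ s_j\ne0,\ \ \|\bar u_j\|^4\le n^2s_j^4,\ \ \|\bar b_j\|^{4/3}\le ns_j^4\big\}.$$
For $j\in\mathcal G$, set
$$\psi_j=\Big(1,\ 1,\ \frac{\bar u_j^{\otimes2}}{ns_j^2},\ \frac{\bar u_j^{\otimes3}}{n^{3/2}s_j^3},\ \frac{\bar b_j}{n^{3/4}s_j^3}\Big).$$
For $j\notin\mathcal G$, set $\psi_j=(1,0,0,0,0)$. Each $\psi_j$ has Euclidean norm at most $3$. The only probabilistic estimate we need is
$$\Big\|\sum_j(\Omega_j-\theta)s_j^4\psi_j\Big\|\le\gamma\doteq\eta^4n^{-3/2}. \tag{VI.6}$$

**2. Concentration, unscaled version.** Here $s_j$ and $\psi_j$ do not depend on $\Omega$, and (III.1) gives $s_j^4\le1/(n\tau)$. The summands have norm at most $3/(n\tau)$ and total variance at most $9/(n\tau)$. Since $\gamma^2n\tau=\eta^8C_\star\log p$, Lemma A.2 gives (VI.6).

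**3. Concentration, scaled version.** Now $s_j$ and $\psi_j$ depend on $\Omega$, but only through the parameters $(M^{-1},W_0,\Phi_0,\sigma)$. We prove a bound that is uniform in these parameters.

Consider all sets
$$R=\{j:\ s_j^4\langle T,\psi_j\rangle>t\},$$
as the parameters, the unit vector $T$ and the level $t$ vary. These comprise $O(n^4)$ real numbers. Membership of $j$ is expressed by an existential formula in these numbers and the fixed data $(z_j,b_j^\circ)$. The formula has $O(n)$ quantified variables, namely $c_j^1,s_j,\bar b_j,\bar u_j$, and $O(n)$ polynomial conditions of bounded degree.

By Lemma A.3, there are at most $\exp(Cn^{10}\log p)$ such sets. Bernstein's inequality and a union bound show that, with probability at least $1-p^{-12}$, all of them satisfy
$$\Big|\sum_{j\in R}(\Omega_j-\theta)\Big|\le\sqrt{D'|R\cap S|}+D',\qquad D'=Cn^{10}\log p. \tag{VI.7}$$
Here Bernstein's bound was rearranged to replace $\theta|R|$ by $|R\cap S|$.

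For the actual parameters, Cauchy–Schwarz and (VI.1) give, for every $j$,
$$s_j^6\le\frac{\sigma^2M_{11}}{\tau}\le\frac2\tau\sum_{k\in S}s_k^6\le\frac2\tau\max_ks_k^2.$$
Hence $s_j^4\le2/\tau$. Integrate (VI.7) over $t\in[0,6/\tau]$, for both $T$ and $-T$. By Cauchy–Schwarz and $\sum_{j\in S}s_j^4=1$, the left side of (VI.6) is at most $C\sqrt{D'/\tau}$. This is at most $\gamma$.

**4. Constructing the certificate.** Set
$$g_j=\begin{cases}s_j,&j\in\mathcal G\cap S,\\-\dfrac{\theta}{1-\theta}\,\rho_js_j,&j\in\mathcal G\setminus S,\\0,&j\notin\mathcal G.\end{cases}$$
We verify (II.5) using the five blocks of (VI.6) in turn.

The first block gives $\|\widetilde x\|_{4/3}^{4/3}=\sum_{j\in S}s_j^4=1+O(\gamma)$ and $\sum_{j\notin S}s_j^4\le2/\theta$. Hence $\|g\|_4^4\le1+O(\gamma+\theta^3)$.

By the definition of $\mathcal G$, together with (VI.5) and Lemma II.3,
$$\sum_{j\notin S\cup\mathcal G}s_j^4\le\sum_{j\notin S}\Big(\frac{\|\bar u_j\|^4}{n^2}+\frac{\|\bar b_j\|^{4/3}}{n}\Big)\le4.$$
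The difference of the first two blocks now gives $\sum_{j\in S\setminus\mathcal G}s_j^4=O(\theta+\gamma)$. Therefore $\langle g,\widetilde x\rangle\ge1-O(\theta+\gamma)$.

For a unit vector $v$, Cauchy–Schwarz and $\|v^*U\|_4\le1$ give
$$\sum_{j\notin S}s_j^2\langle v,u_j\rangle^2\le\sqrt{2/\theta}.$$
So the indices outside $S$ contribute $O(\theta^{3/2})$ to $\sum_jg_j^2\langle v,u_j\rangle^2$. By the third block, the indices in $S$ contribute $O(\sqrt\theta+n\gamma)$. The total is $O(\eta^4)$.

Finally, the factors $\rho_j$ cancel by (VI.5):
$$\sum_jg_ju_j^{\otimes3}=\sum_{j\in\mathcal G}\frac{\Omega_j-\theta}{1-\theta}\,s_j\bar u_j^{\otimes3},\qquad Bg=\sum_{j\in\mathcal G}\frac{\Omega_j-\theta}{1-\theta}\,s_j\bar b_j.$$
The last two blocks bound their norms by $2n^{3/2}\gamma$ and $2n^{3/4}\gamma$. This completes (II.5). ∎

### D. Proof of Lemma III.6

By symmetry, assume $\|\widehat e-e\|=O(\eta)$.

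**1. The starting point.** Write $(a^*WY)^*=\alpha x+b$ with $b\in\mathcal B$, so that $\alpha=w\langle a,e\rangle$. Every feasible $a$ in Step 3(b) has $\|a\|\le4$ by Lemma II.2. Since $w=1+O(\eta)$, it has $\alpha=1+O(\eta)$. The same estimates show that some multiple $(1+O(\eta))x$ is feasible.

Put $\delta=\sqrt{40\theta_0}$. Lemma III.4 gives $|\langle x,b\rangle_\lambda|\le\delta\|x\|_\lambda\|b\|_\lambda$. Thus the minimizer $v_0=\alpha x+b$ satisfies
$$(1-\delta)\big(\alpha^2\|x\|_\lambda^2+\|b\|_\lambda^2\big)\le(1+O(\eta))\|x\|_\lambda^2.$$
So $v_0$ makes an angle $O(\sqrt\eta)$ with $x$.

Take $h=\beta x+b'\in\mathcal H$ with $b'\in\mathcal B$. As $h$ and $b'$ agree outside $S$, Lemma III.4 gives $\|b'\|_\lambda\le2\|h\|_\lambda$. Since $h$ is nearly orthogonal to $x$, it follows that $|\beta|\|x\|_\lambda=O(\sqrt\eta)\|h\|_\lambda$. For small $\eta$, we conclude that
$$\|h_S\|_\lambda\le\tfrac1{10}\|h\|_\lambda\qquad\forall h\in\mathcal H. \tag{VI.8}$$

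**2. Contraction.** Rescale $x$ so that it lies in $v_0+\mathcal H$. Let $v$ be the current iterate, and put $r=\|v-x\|_\lambda$.

By (VI.8), the indicator of the complement of $S$ is a feasible $\omega$. Its objective value is at most $r^2$. The chosen $\omega$ therefore has $\|v\|_{\omega\lambda}\le r$, and so $\|x\|_{\omega\lambda}\le2r$.

Write the next iterate as $x+d$ with $d\in\mathcal H$. The normal equations give $\langle x+d,d\rangle_{\omega\lambda}=0$. Hence
$$0.98\|d\|_\lambda^2\le\|d\|_{\omega\lambda}^2=-\langle x,d\rangle_{\omega\lambda}\le\|x\|_{\omega\lambda}\|d_S\|_\lambda\le\tfrac r5\|d\|_\lambda.$$
Each iteration reduces the error by a factor of at least four.

**3. Exactness.** By Lemma III.4, $x$ spans the vectors of $\mathcal V$ supported in $S$. This line is defined by a rational linear system taken from $Y$. Thus every nonzero entry of $x$ has magnitude at least $2^{-\mathrm{poly}(L)}\|x\|_\infty$. Also $\lambda_j\ge2^{-\mathrm{poly}(L)}$. After polynomially many iterations, Step 3(d) marks exactly the complement of $S$, and it records a multiple of $x$. ∎

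## Appendix: Technical Tools and Basic Facts Used in Proofs

**Lemma A.1 (Matrix Gaussian series [27]).** *If $H$ is a linear combination of fixed symmetric $n\times n$ matrices with independent standard Gaussian coefficients, then $\mathbb P[\|H\|\ge t]\le2n\exp\big(-t^2/(2\|\mathbb EH^2\|)\big)$.*

**Lemma A.2 (Vector Bernstein inequality [28]).** *Let $\zeta_j$ be independent centered vectors in a Hilbert space, with $\|\zeta_j\|\le R$ and $\sum_j\mathbb E\|\zeta_j\|^2\le\sigma^2$. Then $\mathbb P[\|\sum_j\zeta_j\|\ge t]\le2\exp\big(-t^2/(2\sigma^2+2Rt)\big)$.*

**Lemma A.3 (Counting sets).** *A family of VC dimension $d$ induces at most $(p+1)^d$ subsets of $p$ points. The positivity sets of a $d$-dimensional linear space of functions have VC dimension at most $d$. A family defined by an existential formula over $\mathbb R$, with $k$ free variables, $l\ge1$ quantified variables and $s\ge2$ polynomial conditions of bounded degree, has VC dimension $O(k^2l\log s)$.*

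The first two statements are classical. For the third, quantifier elimination [29] gives an equivalent quantifier-free formula with $s'=s^{O(kl)}$ conditions of degree $d'=s^{O(l)}$. By [30], such a formula defines a family of VC dimension $O(k\log(s'd'))$.

## References

[1] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere II: Recovery by Riemannian trust-region method," arXiv:1511.04777.

[2] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," arXiv:1511.03607.

[3] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," COLT, 2012.

[4] T. Coleman and A. Pothen, "The null space problem I. Complexity," *SIAM J. Algebraic Discrete Methods*, 1986.

[5] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Information and Inference*, 2014.

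[6] B. Barak, J. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," STOC, 2014.

[7] Q. Qu, J. Sun, and J. Wright, "Finding a sparse vector in a subspace: Linear sparsity using alternating directions," NIPS, 2014.

[8] S. Hopkins, T. Schramm, J. Shi, and D. Steurer, "Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors," STOC, 2016.

[9] C. Mao and A. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[10] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," COLT, 2013.

[11] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," STOC, 2015.

[12] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," FOCS, 2016.

[13] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672.

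[14] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," arXiv:1804.08603.

[15] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[16] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855.

[17] A. Bell and T. Sejnowski, "An information-maximization approach to blind separation and blind deconvolution," *Neural Computation*, 1995.

[18] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," NeurIPS, 2023.

[19] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," STOC, 2012.

[20] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Mathematical Programming*, 2010.

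[21] D. R. Lewis, "Ellipsoids defined by Banach ideal norms," *Mathematika*, 1979.

[22] T. McKenzie, H. Mehta, and L. Trevisan, "A new algorithm for the robust semi-random independent set problem," SODA, 2020.

[23] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," ITCS, 2015.

[24] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," NeurIPS, 2021.

[25] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Online and distribution-free robustness: Regression and contextual bandits with Huber contamination," FOCS, 2021.

[26] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[27] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[28] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

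[29] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, I–III," *J. Symbolic Computation*, 1992.

[30] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.
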